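# A short proof of the dimension-independent expression rate for tanh neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract**
Glau and Wunderlich (2023) showed that tanh networks approximate functions with bounded mixed second derivatives at the sparse grid rate, with polynomially bounded weights. Their proof constructs a sequence of auxiliary networks and combines them in a multiplication tree. We give a short, self-contained proof that needs no multiplication network. A saturated tanh neuron acts as an exponential function, and after a fixed change of coordinates every sparse grid basis function is close to a short sum of such exponentials. The argument also works for every depth of at least two, gives a smaller bound on the weights and uses only the $L^1$-norm of the mixed derivative.

**Keywords** Deep neural networks · DNN expression rates · Hyperbolic tangent · Sparse grids · Mixed smoothness

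## 1 Introduction

In this article, we simplify the proof of the main theorem of Glau and Wunderlich (2023). The theorem concerns functions of $d$ variables with bounded mixed second derivatives. It states that a tanh network of width $\mathcal O(\varepsilon^{-1/2}|\log\varepsilon|^{3(d-1)/2})$ reaches the uniform accuracy $\varepsilon$, and it bounds the depth and the weights of this network. The result was motivated by neural PDE solvers, which need a smooth activation function.

The difficulty is that sparse grid basis functions are products, whereas a neuron adds its inputs. The original proof therefore builds networks for the identity, the square, the product of two numbers, the absolute value, the rectified linear unit (ReLU) and the hat function. It then follows errors and weights through a binary tree of multiplications.

We replace these constructions by two observations. First, the tail of the hyperbolic tangent is exponential, so one neuron with inputs $z_1,\dots,z_k$ approximates the product $e^{z_1}\cdots e^{z_k}$. Second, the function class is invariant under smooth changes of each coordinate. We may therefore place the sparse grid in coordinates that are themselves exponentials of neurons. The network is then given by one explicit formula.

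### 1.1 Literature review

Sparse grids are surveyed in Bungartz and Griebel (2004). Montanelli and Du (2019) used them to obtain expression rates for ReLU networks; for further developments see Suzuki (2019); Yang and Fan (2026). We keep their general plan of choosing a sparse expansion and emulating its terms.

Apart from Glau and Wunderlich (2023), the closest work is Blanchard and Bennouna (2020). Their deep construction multiplies hat functions by means of a non-linear $C^2$ activation function and attains the sparse grid number of neurons at depth $\lceil\log_2d\rceil+1$. Their two-layer construction writes a product as the exponential of a sum of logarithms and approximates both functions by a growing number of neurons. For tanh, it uses $\mathcal O(\varepsilon^{-3/2}|\log\varepsilon|^{3(d-1)/2})$ neurons. These results count neurons and trained parameters rather than bounding the weights.

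For isotropic Sobolev spaces, smooth networks of constant depth are constructed in De Ryck et al. (2021); Liu et al. (2026), where products are obtained from finite differences. The one-layer product of De Ryck et al. (2021, Corollary 3.7) would remove the tree, but its weight bound $\mathcal O(\varepsilon^{-d/2})$ is too large for our purpose when $d>6$.

Several of our ingredients are known. Multiplication through exponentials also appears in Durbin and Rumelhart (1989); Cotter (1990). A kink is approximated by a linear factor times a steep sigmoid in Langer (2021); Glau and Wunderlich (2023). Our Lemma 1 is a sparse grid estimate of known type, which we prove for completeness. It uses the expansion behind the Lévy–Ciesielski construction (Ciesielski, 1961) and a level-dependent selection of terms, as is customary in non-linear approximation (Hansen & Sickel, 2012; Byrenheid, 2019). Our contribution is to combine saturated neurons with a change of coordinates. We are not aware of an earlier use of this combination.

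### 1.2 Structure of the article

Section 2 fixes the notation and recalls the statement to be proved. Section 3 contains the proof and compares it with the earlier constructions. Section 4 concludes.

## 2 The expression rate for tanh networks

Let $\Omega=[0,1]^d$ and $\sigma=\tanh$. We write $\Theta(L,w)$ for the set of networks with $d$ inputs, $L$ hidden layers of width $w$ and one output. A network $\theta\in\Theta(L,w)$ is evaluated by

$$h^0=\mathbf x,\qquad h^k=\sigma(W^kh^{k-1}+b^k)\quad(k=1,\dots,L),\qquad N(\mathbf x\mid\theta)=W^{L+1}h^L+b^{L+1}.$$

The largest absolute value of a weight or bias is denoted by $|\theta|_\infty$. Narrower layers are filled up with neurons whose weights are zero.

The space $X=X_0^{\infty,2}$ consists of the continuous functions $f$ on $\Omega$ that vanish on $\partial\Omega$ and have weak derivatives $D_\alpha f\in L^\infty(\Omega)$ for all $\alpha\in\{0,1,2\}^d$. We abbreviate $D=\partial_1^2\cdots\partial_d^2$.

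Theorem 1 of Glau and Wunderlich (2023) states that every $f\in X$ with $|f|_{2,\infty}=1$ is uniformly approximated up to $\varepsilon$ by some $\theta\in\Theta(L,w)$ with

$$L=4+\lceil\log_2d\rceil,\qquad w=\mathcal O\big(\varepsilon^{-1/2}|\log\varepsilon|^{3(d-1)/2}\big),\qquad|\theta|_\infty=\mathcal O\big(\varepsilon^{-3}|\log\varepsilon|^{3(d-1)}\big).\tag{1}$$

Here $\varepsilon\to0$, and the constants may depend on $d$. The semi-norm $|f|_{2,\infty}$ is defined there as $\|Df\|_{L^2}$, whereas in the sparse grid literature the symbol means $\|Df\|_{L^\infty}$. We assume only $\|Df\|_{L^1}\le1$, which covers both readings.

From now on, a depth $L\ge2$ is fixed. The letter $c$ denotes constants that depend only on $d$ and $L$ and may change from line to line.

## 3 Function approximation by saturated neurons

We first approximate functions in $X$ by sums of products of ReLUs and check that we are free to change coordinates. We then write down a network for one such product in suitable coordinates.

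### 3.1 Sparse grid approximation

Let $G(x,t)=\min\{x,t\}-xt$ be the Green's function of $-\partial^2$ on $[0,1]$ with zero boundary values. Let $G_j$ be the integral operator with this kernel acting on the $j$-th variable.

For $f\in X$, the univariate representation on almost every line in direction $j$ gives $f=-G_j\partial_j^2f$. The operator $G_j$ commutes with weak derivatives in the other variables. Inserting these $d$ identities into one another therefore yields

$$f=(-1)^d\,G_1\cdots G_d\,Df.\tag{2}$$

Both sides are continuous, so (2) holds at every point.

**Lemma 1** *Let $g\in X$ with $\|Dg\|_{L^1}\le1$, and let $n\ge1$ be an integer. There are $M\le c\,2^nn^{d-1}$ points $\mathbf y^m\in\Omega$ and coefficients $|\lambda_m|\le2^d$ such that*

$$\sup_{\mathbf s\in\Omega}\Big|g(\mathbf s)-\sum_{m=1}^M\lambda_m\prod_{j=1}^d(s_j-y_j^m)_+\Big|\le c\,4^{-n}n^{d-1}.$$

**Proof** For a dyadic interval $I=[a,b]\subset[0,1]$, consider the hat function

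$$\psi_I(s)=(s-a)_+-2\big(s-\tfrac{a+b}2\big)_++(s-b)_+.\tag{3}$$

The functions $|I|^{-1/2}\psi_I'$ and the constant $1$ form the Haar basis of $L^2(0,1)$. Parseval's identity for the inner product of $\mathbf 1_{[0,s]}$ and $\mathbf 1_{[0,t]}$ gives

$$G(s,t)=\sum_I|I|^{-1}\psi_I(s)\psi_I(t).$$

The terms are non-negative and their sum is at most one, so we may insert the series into (2) and integrate term by term. For dyadic boxes $R=I_1\times\dots\times I_d$ and $\Psi_R(\mathbf s)=\prod_j\psi_{I_j}(s_j)$, we obtain the absolutely convergent expansion

$$g(\mathbf s)=\sum_Rv_R\Psi_R(\mathbf s),\qquad v_R=\frac{(-1)^d}{|R|}\int_R\Psi_R\,Dg.$$

We say that $R$ has level $\mathbf l\in\mathbb N_0^d$ if $|I_j|=2^{-l_j}$ for all $j$, and we set $|\mathbf l|=l_1+\dots+l_d$. The $2^{|\mathbf l|}$ boxes of level $\mathbf l$ have disjoint interiors. Each $\Psi_R$ vanishes outside the interior of $R$ and satisfies $0\le\Psi_R\le|R|=2^{-|\mathbf l|}$. In particular,

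$$\sum_{R\text{ of level }\mathbf l}|v_R|\le\|Dg\|_{L^1}\le1.\tag{4}$$

Set $q_{\mathbf l}=2^{-||\mathbf l|-n|/2}$, and keep a box of level $\mathbf l$ if $|R|\,|v_R|>4^{-n}q_{\mathbf l}$. On each level, this rule has two consequences.

- The discarded terms contribute at most $4^{-n}q_{\mathbf l}$ at any point, because at most one of them is non-zero there.
- At most $2^nq_{\mathbf l}$ boxes are kept. For $|\mathbf l|\le n$, there are only $2^{|\mathbf l|}\le2^nq_{\mathbf l}$ boxes. For $|\mathbf l|>n$, (4) bounds the number kept by $4^n2^{-|\mathbf l|}/q_{\mathbf l}=2^nq_{\mathbf l}$.

For an integer $i\ge-n$, at most $(n+i+1)^{d-1}\le n^{d-1}(|i|+2)^{d-1}$ levels satisfy $|\mathbf l|=n+i$. Hence

$$\sum_{\mathbf l}q_{\mathbf l}\le n^{d-1}\sum_{i\in\mathbb Z}(|i|+2)^{d-1}2^{-|i|/2}\le c\,n^{d-1},$$

which bounds both the total error and the number of boxes kept. Finally, by (3) and $|v_R|\le1$, each kept term is a sum of $3^d$ products of the required form with coefficients of modulus at most $2^d$. □

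### 3.2 Change of coordinates

**Lemma 2** *Let $\varphi\colon[0,1]\to[0,1]$ be a smooth bijection with $\varphi'>0$. Every $f\in X$ can be written as*

$$f(\mathbf x)=g\big(\varphi(x_1),\dots,\varphi(x_d)\big),\qquad g\in X,\qquad\|Dg\|_{L^1}\le C\,\|Df\|_{L^1},$$

*where $C$ depends only on $d$ and $\varphi$.*

**Proof** Let $\chi=\varphi^{-1}$ and $g(\mathbf s)=f(\chi(s_1),\dots,\chi(s_d))$. The chain rule reads

$$\partial_{s_j}=\chi'(s_j)\,\partial_j,\qquad\partial_{s_j}^2=\chi'(s_j)^2\,\partial_j^2+\chi''(s_j)\,\partial_j.$$

As $\chi'$, $\chi''$ and $\varphi'$ are bounded, we get $g\in X$ and $\|Dg\|_{L^1}\le C\max_{\alpha\in\{1,2\}^d}\|D_\alpha f\|_{L^1}$.

The operator $\partial_jG_j$ has the kernel $\mathbf 1_{x<t}-t$, which is bounded by one, and $\partial_j^2G_j=-\mathrm{id}$. Both operators thus have norm at most one on $L^1(\Omega)$. Differentiating (2) shows $\|D_\alpha f\|_{L^1}\le\|Df\|_{L^1}$ for all $\alpha\in\{1,2\}^d$. □

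### 3.3 Approximation result using saturated neurons

Let $\tau=\sigma\circ\dots\circ\sigma$ be the $(L-1)$-fold composition, that is, the output of a chain of $L-1$ neurons. It is smooth and odd, satisfies $\tau'>0$ and tends to a limit $\kappa\in(0,1]$ at $+\infty$. Since $\sigma$ is odd and $1$-Lipschitz, we have for $y\neq0$

$$|\tau(y)-\kappa\operatorname{sign}y|\le|\sigma(y)-\operatorname{sign}y|=\frac2{1+e^{2|y|}}\le\frac1{|y|}.$$

We normalise the function $e^\tau$ in two ways, to serve as a coordinate and as a switch:

$$\varphi(x)=\frac{e^{\tau(x)}-1}{e^{\tau(1)}-1},\qquad H(y)=\frac{e^{\tau(y)}-e^{-\kappa}}{e^{\kappa}-e^{-\kappa}}.\tag{5}$$

Then $\varphi$ satisfies the assumptions of Lemma 2. As the exponential function is Lipschitz on $[-1,1]$, the switch satisfies

$$0\le H(y)\le1,\qquad|y|\,\big|H(y)-\mathbf 1_{y>0}\big|\le c\qquad\text{for all }y\in\mathbb R.\tag{6}$$

**Lemma 3** *For $\mathbf t\in\Omega$ and $0<\delta\le1$, there is $\theta_{\mathbf t}\in\Theta(L,4^d)$ with $|\theta_{\mathbf t}|_\infty\le c/\delta$ such that*

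$$\sup_{\mathbf x\in\Omega}\Big|\prod_{j=1}^d\big(\varphi(x_j)-\varphi(t_j)\big)_+-N(\mathbf x\mid\theta_{\mathbf t})\Big|\le c\,\delta.$$

**Proof** We replace each positive part by a switch and set

$$P(\mathbf x)=\prod_{j=1}^d\big(\varphi(x_j)-\varphi(t_j)\big)\,H\Big(\frac{x_j-t_j}\delta\Big).$$

As $\varphi$ is increasing and Lipschitz, (6) shows that this changes the $j$-th factor by at most

$$c\,|x_j-t_j|\,\Big|H\Big(\frac{x_j-t_j}\delta\Big)-\mathbf 1_{x_j>t_j}\Big|\le c\,\delta.$$

All factors lie in $[-1,1]$, so the product also changes by at most $c\,\delta$.

Put $z_j=\tau(x_j)$ and $z_{d+j}=\tau((x_j-t_j)/\delta)$ for $j=1,\dots,d$. By (5), $P$ is a product of $2d$ factors, the $i$-th of which is an affine function of $e^{z_i}$ with coefficients bounded by $c$. Multiplying out gives constants $|\gamma_S|\le c$ with

$$P(\mathbf x)=\sum_{S\subset\{1,\dots,2d\}}\gamma_S\,e^{u_S},\qquad u_S=\sum_{i\in S}z_i\in[-2d,2d].$$

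Each exponential requires only one neuron. Indeed, $1+\sigma(v)=2e^{2v}/(1+e^{2v})$ implies

$$\frac1{2\delta}\Big(1+\sigma\Big(\frac{u+\log\delta}2\Big)\Big)=\frac{e^u}{1+\delta e^u},$$

and the right-hand side differs from $e^u$ by at most $\delta e^{2u}$. Therefore

$$N(\mathbf x\mid\theta_{\mathbf t})=\sum_{S\subset\{1,\dots,2d\}}\frac{\gamma_S}{2\delta}\Big(1+\sigma\Big(\frac12\sum_{i\in S}z_i+\frac12\log\delta\Big)\Big)\tag{7}$$

differs from $P(\mathbf x)$ by at most $c\,\delta$.

Formula (7) describes a network. Its first $L-1$ layers consist of the $2d\le4^d$ parallel chains that compute the $z_i$, and layer $L$ has one neuron for each of the $4^d$ sets $S$. Its non-zero parameters are among

$$1,\qquad\frac1\delta,\qquad-\frac{t_j}\delta,\qquad\frac12,\qquad\frac{\log\delta}2,\qquad\frac{\gamma_S}{2\delta},\qquad\sum_S\frac{\gamma_S}{2\delta},$$

all of which have modulus at most $c/\delta$. □

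Adding such networks proves the theorem.

**Theorem 1** *Let $d\ge1$, $L\ge2$ and $0<\varepsilon\le1/2$. For every $f\in X_0^{\infty,2}$ with $\|Df\|_{L^1}\le1$, there is a tanh network $\theta\in\Theta(L,w)$ such that*

$$\sup_{\mathbf x\in[0,1]^d}|f(\mathbf x)-N(\mathbf x\mid\theta)|\le\varepsilon$$

*and*

$$w\le c\,\varepsilon^{-1/2}|\log\varepsilon|^{3(d-1)/2},\qquad|\theta|_\infty\le c\,\varepsilon^{-2}|\log\varepsilon|^{3(d-1)},$$

*where $c$ depends only on $d$ and $L$. In particular, the choice $L=4+\lceil\log_2d\rceil$ yields (1).*

**Proof** Take $g$ and $C$ from Lemma 2 for the coordinate $\varphi$ in (5). For $n\ge1$, apply Lemma 1 to $g/C$, multiply by $C$, and substitute $s_j=\varphi(x_j)$ and $y_j^m=\varphi(t_j^m)$. This gives

$$\sup_{\mathbf x\in\Omega}\Big|f(\mathbf x)-\sum_{m=1}^M\lambda_m\prod_{j=1}^d\big(\varphi(x_j)-\varphi(t_j^m)\big)_+\Big|\le c\,4^{-n}n^{d-1}$$

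with $|\lambda_m|\le c$ and $M\le c\,2^nn^{d-1}$. Adding a zero term if necessary, we assume $M\ge1$.

We use Lemma 3 with $\delta=8^{-n}$ and place the $M$ networks side by side, so that

$$N(\mathbf x\mid\theta)=\sum_{m=1}^M\lambda_mN(\mathbf x\mid\theta_{\mathbf t^m}).$$

The hidden parameters stay the same, the output parameters are multiplied by $\lambda_m$, and the output biases are added. The additional error is at most $cM\delta\le c\,4^{-n}n^{d-1}$. Thus, for some $c_0=c_0(d,L)\ge1$,

$$\sup_{\Omega}|f-N(\cdot\mid\theta)|\le c_0\,4^{-n}n^{d-1},\qquad w=4^dM\le c\,2^nn^{d-1},\qquad|\theta|_\infty\le\frac{cM}\delta\le c\,16^nn^{d-1}.\tag{8}$$

Let $n\ge1$ be the smallest integer with $c_04^{-n}n^{d-1}\le\varepsilon$. Since $4^{-n}n^{d-1}\le c\,2^{-n}$, we have $n\le c\,|\log\varepsilon|$. Moreover, $4^n\le4c_0\,\varepsilon^{-1}n^{d-1}$, by minimality if $n\ge2$ and trivially if $n=1$. Inserting these two bounds into (8) completes the proof. □

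### 3.4 Comparison with the earlier constructions

Lemma 1 takes the place of the sparse grid estimates that Glau and Wunderlich (2023) and Blanchard and Bennouna (2020) quote from Bungartz and Griebel (2004). The part to be compared with their constructions therefore consists of Lemmas 2 and 3 and the final sum. It replaces Lemmas 1–5 of Glau and Wunderlich (2023).

The saving comes from the fact that the first $L-1$ layers compute exactly the quantities $z_i$ that occur in $P$. No approximating network is fed into another one, so we need neither a calculus for composing networks nor an induction over a multiplication tree. The change of coordinates makes Taylor expansions of $\sigma$ and approximations of the identity or the logarithm unnecessary. The weight bound is read off from (7).

The cost lies in the constants, whose dependence on $d$ is not specified in (1). We use a width of $12^d$ per sparse grid basis function, compared with $5d$ in the original construction, and Lemma 2 contributes a further factor depending on $d$ and $L$. Like the original theorem, Theorem 1 concerns the existence of networks. It makes no statement about derivatives of the error or about training.

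## 4 Conclusion

We have proved the expression rate of Glau and Wunderlich (2023) from a sparse grid expansion, the chain rule and the exponential tail of the hyperbolic tangent. The shorter argument also gives a stronger statement. Two hidden layers suffice in every dimension, the weight bound improves by a factor of $\varepsilon$, and the estimates are uniform over all $f\in X_0^{\infty,2}$ with $\|Df\|_{L^1}\le1$.
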